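\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{frontmatter}

\title{Negotiation Problem with Many Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the negotiation model of Baybusinov, Fenoaltea and Zhang, in which $m$ players with independent, uniformly random preference-lists choose among $N$ alternatives. Its energies were known for fixed $m$ and large $N$. The probability that the negotiation reaches the ground state was known analytically only for two players, where it tends to $\pi/4$. We determine these quantities up to a factor $1+o(1)$ as $N\to\infty$, for $m$ fixed or growing at any rate, with rigorous proofs for the original discrete lists. The negotiation finds the ground state asymptotically no more often than a blind guess exactly when $m\gg(\log N)^3$. The largest ratio between the two average energies tends to $e/2$, and it is reached with $m\sim\log N/\log\log\log N$ players.
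\end{abstract}

\begin{highlights}
\item For random lists and large $N$, the overlap $\pi/4$ is extended to every number of players.
\item One asymptotic formula covers all the ways in which $m$ and $N$ can both diverge.
\item The known ground state energy is asymptotically correct exactly when $m=o(\log N)$.
\item We find the asymptotic group size for which negotiating is least efficient.
\end{highlights}

\end{frontmatter}

\section{Introduction}

A group that needs the consent of all its members may fail to choose what is best for the group as a whole. It is natural to ask how often this happens, how much is lost, and how the answers change with the size of the group.

Baybusinov, Fenoaltea and Zhang \cite{BFZ} introduced a minimal model for these questions (see also \cite[Section 8.1]{review}). Each of $m$ players ranks $N$ alternatives at random and, in turn with the others, proposes them from best to worst. The agreement is the first alternative that everybody has proposed. The ground state is the alternative with the smallest sum of ranks. For fixed $m$ and $N\to\infty$, with ranks divided by $N$, they obtain the average energies per player
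\begin{equation}\label{old}
\frac{m+1}{2m}\,\Gamma\!\left(1+\frac1m\right)N^{-1/m}
\qquad\text{and}\qquad
\frac{(m!)^{1/m}}{m}\,\Gamma\!\left(1+\frac1m\right)N^{-1/m}
\end{equation}
for the agreement and the ground state, respectively. For $m>2$, the second formula is derived by replacing the lists with independent variables, as in the Random Energy Model \cite{derrida}. They also show that the \emph{overlap} $p_{m,N}$, the probability that the agreement is a ground state, tends to $\pi/4$ when $m=2$. For more players the overlap is only plotted.

In social choice theory, the agreement is an outcome of fallback bargaining \cite{BK}, and the ground state is the Borda winner. There are results on which rules maximize the average utilitarian or egalitarian welfare \cite{ABF,AM}, and on the probability of a Condorcet winner with many voters and many alternatives \cite{pittel}. For the overlap and the energies considered here, we know of no result beyond \cite{BFZ,review}.

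Here we remove the restrictions on the number of players. For every fixed $m$ we express the large-$N$ overlap as a one-dimensional integral. Our main result, Theorem~\ref{thm:main}, states that when $m$ and $N$ both diverge, at any relative speed,
\begin{equation}\label{intro}
p_{m,N}\sim\Gamma\big(2-\kappa(b)\big)\,\Gamma\!\left(1+\frac{\kappa(b)}{\kappa(a)}\right)F_m(mb).
\end{equation}
In this formula $F_m$ is the distribution function of a sum of $m$ independent uniform variables on $[0,1]$, the number $a$ solves $F_m(ma)=1/N$, $b=aN^{1/m}$, and $\kappa$ is the function defined in \eqref{tilt}. We also compute both energies for large $N$, uniformly in $m$. The first formula in \eqref{old} turns out to hold for all $m$, and the second only for $m=o(\log N)$.

The overlap can be as small as $1/N$, and with very many players the agreement is decided by the order of play within a single round. We therefore cannot simply replace the lists by independent variables. We use instead an exact conditional independence property of the agreement, which turns the probability of a rare event into an average over typical configurations.

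Section 2 defines the model, solves the negotiation, and treats the ground state for a fixed number of players. Section 3 lets the number of players grow and proves \eqref{intro}. Section 4 concludes.

\section{Negotiation Model}

Let $m,N\ge2$, and let $R_{ij}\in\{1,\dots,N\}$ be the rank of alternative $i$ for player $j$. The $m$ lists are independent uniform permutations. At step $(t-1)m+j$, with $1\le j\le m$, player $j$ proposes the alternative that he ranks $t$-th. After $s$ steps, player $l$ has made $t_l(s)\in\{\lfloor s/m\rfloor,\lceil s/m\rceil\}$ proposals, and $\sum_lt_l(s)=s$.

Let $\tau$ be the first step at which some alternative has been proposed by all the players. This alternative is unique, and we call it $f$. We measure the duration by
\[
T=\frac{\tau}{mN},\qquad W=NT^m .
\]
The energies are
\[
\epsilon_{ij}=\frac{R_{ij}-1/2}{N},\qquad H_i=\sum_{j=1}^m\epsilon_{ij},\qquad H_0=\min_{1\le i\le N}H_i .
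\]
The shift by $1/2$ lowers every energy per player by $1/(2N)$ with respect to \cite{BFZ}, and changes neither solution. We denote by $K$ the number of alternatives with $H_i<H_f$, so that $p_{m,N}=P(K=0)$.

Sample averages are written with an overline or with $\E$. We put $L=\log N$ and $(n)_r=n(n-1)\cdots(n-r+1)$. The symbol $\Rightarrow$ denotes convergence in law, and $\mathcal E$ is an exponential variable of mean one. We shall often need the variable
\[
Z=1+U_1+\dots+U_{m-1},
\]
where the $U_l$ are independent and uniform on $[0,1]$. Its distribution function is $\Psi(z)=F_{m-1}(z-1)$.

\subsection{Negotiation Solution}

In \cite[Eq.~(17)]{BFZ}, the limiting joint density of the players' energies depends only on the largest of them. We begin with an exact form of this property, which also keeps track of the other alternatives. Let $\Pi'$ be the collection of the $m$ lists with $f$ deleted.

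\begin{lemma}\label{lem:cond}
Condition on $(f,\tau,\Pi')$, and write $\tau=(t-1)m+j$ with $1\le j\le m$. Then $R_{fj}=t$, and the ranks $R_{fl}$, $l\ne j$, are independent and uniform on $\{1,\dots,t_l(\tau)\}$.
\end{lemma}

\begin{proof}
Fix $i$ and $s=(t-1)m+j$. The ranks of $i$ and the lists with $i$ deleted are independent and uniformly distributed. The event $\{f=i,\tau=s\}$ amounts to two conditions. First, $R_{ij}=t$ and $R_{il}\le t_l(s)$ for $l\neq j$. Second, no other alternative is among the first $t_l(s)$ of list $l$ for every $l$. Given the first condition, the second says that no alternative is among the first $t_l(s)-1$ of the reduced list $l$ for every $l$. This involves only the reduced lists, so the event is a product set.
\end{proof}

In particular,
\begin{equation}\label{condmean}
\E[H_f\mid\tau]=\frac{\tau+t-1}{2N}=\frac{m+1}{2}\,T-\frac{j}{2mN}.
\end{equation}
The average energy is thus determined by the duration.

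\begin{theorem}\label{thm:neg}
Let $N\to\infty$, with $m=m(N)\ge2$ arbitrary. Then $W\Rightarrow\mathcal E$, and
\[
\frac{\overline{H_f}}{m}=\frac{m+1}{2m}\,\Gamma\!\left(1+\frac1m\right)N^{-1/m}\left(1+o\!\left(\frac1m\right)\right).
\]
Moreover, for large $N$ and all $x>0$,
\begin{equation}\label{tails}
P(W\le x)\le x,\qquad P(W>x)\le 2/x .
\end{equation}
\end{theorem}

\begin{proof}
Since $W\le N$, we only need to consider $0<x\le N$. Put $y=N(x/N)^{1/m}$, $s=\lfloor my\rfloor$ and $t_l=t_l(s)$. Let $A$ be the number of alternatives $i$ with $R_{il}\le t_l$ for all $l$. Then $\{W\le x\}=\{A\ge1\}$, and
\[
\E(A)_r=(N)_r\prod_{l=1}^m\frac{(t_l)_r}{(N)_r}.
\]
The inequality of arithmetic and geometric means gives $\E A\le N(y/N)^m=x$. This proves the first bound in \eqref{tails}.

Now fix $x_0\in(0,1]$. The following estimates are uniform in $x\in[x_0,N]$. We have $y\ge\sqrt{x_0N}$, $|t_l-y|\le1$, and
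\[
m(N-y)\le N\log(N/x_0),\qquad \sum_l(N-t_l)\le1+m(N-y)=O(NL).
\]
Hence $\sum_l(t_l-y)^2\le\sum_l|t_l-y|=O(\min\{m,NL\})$. This is $o(y^2)$: the case $m=2$ is clear, and for $m\ge3$ we have $y^2\ge x_0^{2/3}N^{4/3}$. Expanding the logarithm,
\[
\log\frac{\E A}{x}=\sum_l\log\frac{t_l}{y}=\frac{s-my}{y}+o(1)=o(1).
\]
For fixed $r$,
\[
\frac{\E(A)_r}{(\E A)^r}=\frac{(N)_r}{N^r}\prod_{i=1}^{r-1}\prod_{l=1}^m\left(1-\frac{i(N-t_l)}{t_l(N-i)}\right).
\]
The subtracted terms are nonnegative and their sum is $O(L/y)=o(1)$. So, for fixed $x$, the factorial moments of $A$ tend to $x^r$. Thus $A$ is asymptotically Poisson, and $P(W>x)\to e^{-x}$. The case $r=2$ also gives $\operatorname{Var}A\le\E A$. By Chebyshev's inequality, $P(W>x)\le1/\E A\le2/x$ for $1\le x\le N$, which proves the second bound in \eqref{tails}.

Finally, $\log w\le m(w^{1/m}-1)\le2(\sqrt w-1)$ for $w>0$, so \eqref{tails} makes $m(W^{1/m}-1)$ uniformly integrable. Passing to subsequences on which $m$ is constant or diverges, we get
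\[
m\left(\E W^{1/m}-\E\mathcal E^{1/m}\right)\to0,\qquad \E\mathcal E^{1/m}=\Gamma(1+1/m).
\]
We insert $T=(W/N)^{1/m}$ in \eqref{condmean}. The last term there gives a relative error $O(N^{-1/2}/m)$.
\end{proof}

The first formula in \eqref{old} therefore remains correct even when the players far outnumber the alternatives.

\subsection{Ground State Solution}

We now fix $m$ and compare the agreement with the ground state. Define
\[
g_m(z)=\frac{z^m}{m!}-F_m(z)=\frac1{m!}\sum_{l=1}^m(-1)^{l-1}\binom ml(z-l)_+^m .
\]
This is the volume of the part of the simplex $\{u\in[0,\infty)^m:\sum_ju_j\le z\}$ that lies outside the unit cube.

\begin{theorem}\label{thm:fixed}
Fix $m\ge2$ and let $N\to\infty$. Then $\overline{H_0}\sim(m!/N)^{1/m}\,\Gamma(1+1/m)$ and, for each $k\ge0$,
\[
P(K=k)\to\E\,\frac{g_m(Z)^k}{(1+g_m(Z))^{k+1}}.
\]
In particular,
\begin{equation}\label{pm}
p_m:=\lim_{N\to\infty}p_{m,N}=\int_1^m\frac{F_{m-1}'(z-1)}{1+g_m(z)}\,dz .
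\end{equation}
\end{theorem}

\begin{proof}
The points $N^{1/m}(\epsilon_{i1},\dots,\epsilon_{im})$ lie on a cubic lattice whose cells have volume $N^{1-m}$. Take $r$ lattice sites in a fixed bounded box of $[0,\infty)^m$. If no two of them agree in any coordinate, the probability that they are all occupied is $((N)_r)^{1-m}\sim N^{r(1-m)}$. The other $r$-tuples of sites are a vanishing fraction, and cannot be occupied by distinct alternatives. So the joint factorial moments of the counts in disjoint bounded boxes converge to those of a Poisson process of unit intensity on $[0,\infty)^m$. The point configuration therefore converges in law to this process.

The agreement minimizes the largest coordinate. In the Poisson process, almost surely, this minimizer is unique and all the coordinate sums are distinct. The points with a smaller sum lie in a bounded set. By the continuous mapping theorem, $K$ and $N^{1/m}H_0$ converge in law to their Poisson counterparts.

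In the limit, the smallest sum exceeds $z$ with probability $\exp(-z^m/m!)$, so its mean is $(m!)^{1/m}\Gamma(1+1/m)$. The means converge because $N^{1/m}H_0\le N^{1/m}\tau/N=mW^{1/m}$, which is uniformly integrable by \eqref{tails}.

Up to the order of its coordinates, the limiting agreement is $\mathcal E^{1/m}(1,U_1,\dots,U_{m-1})$, with $\mathcal E$ independent of the $U_l$. Given this point, the others form a Poisson process outside the cube $[0,\mathcal E^{1/m}]^m$. The number of points with a smaller sum is then Poisson with mean $\mathcal Eg_m(Z)$. We conclude with the identity
\[
\int_0^\infty e^{-x}\,e^{-xg}\frac{(xg)^k}{k!}\,dx=\frac{g^k}{(1+g)^{k+1}}.\qedhere
\]
\end{proof}

The first statement confirms the second formula in \eqref{old}. For two players, \eqref{pm} gives back $p_2=\int_0^1du/(1+u^2)=\pi/4$. For three players it gives
\[
p_3=\int_0^1\frac{2u\,du}{2+u^3}+\frac{\pi}{3\sqrt3}-\frac{\log3}{3}\approx0.661 .
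\]

\section{Negotiation model for many players}

When $m$ grows, the approximation $F_m(z)\approx z^m/m!$ used in \cite{BFZ} can fail at the ground state. For $N\ge3$ we define $q$, $a$ and $b$ by
\begin{equation}\label{qab}
F_m(q)=\frac1N,\qquad a=\frac qm,\qquad b=aN^{1/m}.
\end{equation}
As we shall see, $a$ is the scale of the ground state energy per player. The number $b$ is the same energy in units of the typical duration $T\approx N^{-1/m}$.

Unless stated otherwise, limits in this section are taken along an arbitrary sequence with $m\to\infty$ and $N\to\infty$. We use three known results.
\begin{itemize}
\item Hoeffding \cite{hoeffding}: if $Y$ takes values in an interval of length $c$, then $\E e^{s(Y-\E Y)}\le e^{s^2c^2/8}$. Hence a sum of $n$ independent such variables exceeds its mean by $u>0$ with probability at most $e^{-2u^2/(nc^2)}$.
\item Pr\'ekopa \cite{prekopa}: integrating a log-concave function over some of its variables gives a log-concave function of the others.
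\item Cule and Samworth \cite[Proposition 2]{CS}: if log-concave densities converge in law to a continuous density, then they converge to it uniformly.
\end{itemize}

\subsection{Sums of Uniform Variables}

For $0<x<1/2$, choose $\lambda=\lambda(x)>0$ so that the tilted density $\lambda e^{-\lambda u}/(1-e^{-\lambda})$ on $[0,1]$ has mean $x$. Let $\sigma(x)^2$ be its variance. Then $\lambda$, and two further functions $\kappa$ and $I$, are given by
\begin{equation}\label{tilt}
x=\frac1\lambda-\frac1{e^\lambda-1},\qquad
\kappa(x)=x\lambda,\qquad
I(x)=-x\lambda-\log\frac{1-e^{-\lambda}}{\lambda}.
\end{equation}
We have $\lambda'=-1/\sigma^2$, $I'=-\lambda$ and $1-\kappa=\lambda/(e^\lambda-1)$. So $\lambda$, $\kappa$ and $I$ are strictly decreasing, and $0<\kappa<1$. As $x\to0$, we have $\kappa\to1$, $\lambda\sigma\to1$ and $I\to\infty$. As $x\to1/2$,
\begin{equation}\label{half}
\sigma^2\to\tfrac1{12},\qquad\lambda\sim12(\tfrac12-x),\qquad I\sim6(\tfrac12-x)^2 .
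\end{equation}
Consequently, up to constant factors on the whole interval $(0,1/2)$,
\begin{equation}\label{asymp}
\kappa\asymp\lambda\sigma\asymp\tfrac12-x .
\end{equation}
We also need $B(x)=xe^{I(x)}$, which satisfies
\begin{equation}\label{B}
\log B=\log\kappa-\kappa-\log(1-e^{-\lambda}),\qquad(\log B)'=\frac{1-\kappa}{x}.
\end{equation}
Thus $B$ increases strictly from $1/e$ to $1/2$, and $B'\to1$ as $x\to1/2$. In particular, $\frac12-B(x)\asymp\frac12-x$.

We call a sequence $x\in(0,1/2)$ \emph{admissible} if $\sqrt m\,(\frac12-x)\to\infty$. By the central limit theorem, this is equivalent to $F_m(mx)\to0$. The next lemma is the classical saddle-point estimate of Bahadur and Ranga Rao \cite{BR}. We include a proof because $x$ may approach either end of the interval.

\begin{lemma}\label{lem:saddle}
Let $x$ be admissible, and evaluate $\lambda,\sigma,\kappa,I$ at $x$. If $y=o(\sigma\sqrt m)$, then
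\begin{equation}\label{saddle}
F_m(mx+y)\sim\frac{e^{-mI+\lambda y}}{\lambda\sigma\sqrt{2\pi m}}.
\end{equation}
Let $h$ be one of the two functions
\begin{equation}\label{hdef}
v\mapsto\frac{F_m(mx\,e^{v/(m\kappa)})}{F_m(mx)},\qquad
v\mapsto\frac{\Psi(mx\,e^{v/(m\kappa)})}{(1-\kappa)F_m(mx)},
\end{equation}
where for the second we assume $x\ge1/e$. Then $h(v)\to e^v$ locally uniformly. For each $\eta>0$, eventually
\begin{equation}\label{hbound}
h(v)\le e^{1+v+\eta|v|}\qquad\text{for all }v\in\mathbb R .
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi$ be the density of the standardized sum of $m$ independent tilted variables. Undoing the tilt gives the identity
\[
F_m(mx+y)=\frac{e^{-mI+\lambda y}}{\lambda\sigma\sqrt m}\int_0^\infty e^{-w}\,\psi\!\left(\frac{y-w/\lambda}{\sigma\sqrt m}\right)dw .
\]
The standardized third absolute moment of the tilted law is bounded. Indeed, it is continuous in $\lambda$, and it tends to that of the uniform law as $\lambda\to0$ and to that of the exponential law as $\lambda\to\infty$. So Lyapunov's central limit theorem applies. Since $\psi$ is log-concave, it converges uniformly to the standard normal density. By \eqref{asymp}, $\lambda\sigma\sqrt m\to\infty$, and \eqref{saddle} follows by dominated convergence.

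Fix $v$ and put $y=mx(e^{v/(m\kappa)}-1)$. Since $m\kappa\to\infty$, we have $\lambda y\to v$, and hence $y=o(\sigma\sqrt m)$. This gives the limit of the first function. For the second, write
\[
\Psi(mx+y)=F_{m-1}\big((m-1)x+(x-1+y)\big).
\]
As $\sigma$ is bounded below on $[1/e,1/2)$, we can apply \eqref{saddle} with $m-1$ in place of $m$. The additional factor is $e^{I+\lambda x-\lambda}=1-\kappa$. Both functions are monotone, so the convergence is locally uniform.

For \eqref{hbound} we use an exponential change of variables, familiar from the study of the (B) conjecture \cite{CFM}:
\[
\Psi(e^s)=\int_{(-\infty,0]^{m-1}}\mathbf 1\Big\{\log\Big(1+\sum_le^{w_l}\Big)\le s\Big\}\,e^{\sum_lw_l}\,dw .
\]
The integrand is log-concave in $(w,s)$, so $\log\Psi(e^s)$ is concave in $s$. The same argument applies to $\log F_m(e^s)$. Thus $\log h$ is concave. For $v\ge0$ it lies below the line through its values at $-1$ and $0$. For $v\le0$ it lies below the line through its values at $0$ and $1$. The slopes of these lines tend to $1$ and their intercepts to $0$.
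\end{proof}

We apply this lemma at $a$ and at $b$. Put
\[
d=m\kappa(a),\qquad\delta=2\sqrt{mL/N}.
\]

\begin{lemma}\label{lem:param}
Both $a$ and $b$ are eventually in $(0,1/2)$ and admissible. Moreover $b\ge1/e$, $d\to\infty$, $\kappa(a)=O(\sqrt{L/m})$ and $\delta=o(q/d)$. Finally,
\begin{equation}\label{logb}
\frac Lm-I(a)=\log\frac{b}{B(a)}=\frac{\log\big(\lambda(a)\sigma(a)\sqrt{2\pi m}\big)+o(1)}{m}=O\!\left(\frac{\log m}{m}\right).
\end{equation}
\end{lemma}

\begin{proof}
Since $F_m(ma)=1/N\to0$, the sequence $a$ is admissible, and $d\to\infty$ by \eqref{asymp}. Equation \eqref{logb} follows from \eqref{saddle} with $y=0$ and from \eqref{asymp}. It gives $\frac12-b\ge c(\frac12-a)-O(\log m/m)$ for some $c>0$, so $b$ is admissible. From $1/N\le q^m/m!$ we get $b\ge(m!)^{1/m}/m\ge1/e$.

Hoeffding's inequality gives $1/N\le\exp\{-2m(\frac12-a)^2\}$. So $\kappa(a)=O(\sqrt{L/m})$ by \eqref{asymp}, and
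\[
\frac{d\,\delta}{q}=\frac{\kappa(a)N^{1/m}\delta}{b}=O\big(LN^{1/m-1/2}\big)\to0 .\qedhere
\]
\end{proof}

For $\alpha\in[0,\infty]$, let $a_\alpha=I^{-1}(\alpha)$ and $b_\alpha=B(a_\alpha)$, with the boundary values $a_0=b_0=1/2$, $a_\infty=0$ and $b_\infty=1/e$. By \eqref{logb},
\begin{equation}\label{alpha}
L/m\to\alpha\quad\text{implies}\quad a\to a_\alpha\ \text{ and }\ b\to b_\alpha .
\end{equation}

\subsection{Ground State Solution}

We generate the lists in the usual way, from independent uniform variables $X_{ij}$ on $[0,1]$: the rank $R_{ij}$ is that of $X_{ij}$ among $X_{1j},\dots,X_{Nj}$. Put $S_i=\sum_jX_{ij}$. Then
\[
N(H_i-S_i)=\sum_{j}\sum_{i'\ne i}\big(\mathbf 1\{X_{i'j}<X_{ij}\}-X_{ij}\big)+\sum_j\big(\tfrac12-X_{ij}\big).
\]
We apply Hoeffding's bound to the double sum, conditionally on $(X_{ij})_j$, and then to the last sum. This gives $\E e^{sN(H_i-S_i)}\le e^{s^2mN/8}$. Therefore
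\begin{equation}\label{couple}
P(|H_i-S_i|>u)\le2e^{-2Nu^2/m},\qquad
\E\max_i|H_i-S_i|\le\sqrt{\frac{m\log(2N)}{2N}}\le\delta .
\end{equation}
These bounds hold for all $m\ge1$ and $N\ge2$.

Write the $k$-th smallest of the $S_i$ as $S_{(k)}=q\,e^{V_k/d}$. Let $\mathcal G_k$ be a sum of $k$ independent exponential variables of mean one, independent of $\mathcal E$.

\begin{lemma}\label{lem:order}
Fix $k\ge1$. Then $e^{V_k}\Rightarrow\mathcal G_k$, and $\limsup\E e^{rV_k}<\infty$ for every fixed $r\ge-1/2$. If $m\le L^2$, then also $(W,e^{V_k})\Rightarrow(\mathcal E,\mathcal G_k)$.
\end{lemma}

\begin{proof}
The number of $i$ with $S_i\le qe^{v/d}$ is binomial. Its mean is $NF_m(qe^{v/d})$, which tends to $e^v$ by Lemma~\ref{lem:saddle}. This proves the first limit. By \eqref{hbound}, eventually $P(V_k\le v)\le e^{1+3v/4}$ for all $v\le0$.

For the upper tail, set $\Lambda(v)=-N\log(1-F_m(qe^{v/d}))$. Since $1-F_m$ is log-concave and nonincreasing, $\Lambda$ is convex. It converges pointwise to $e^v$. Given $C>0$, choose $v_0$ with $e^{v_0}-e^{v_0-1}>C$. Then eventually $\Lambda(v)\ge C(v-v_0)$ for all $v\ge v_0$. Split the alternatives into $k$ groups of size at least $N/(2k)$. If $V_k>v$, some group contains no $S_i\le qe^{v/d}$, so
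\[
P(V_k>v)\le k\,e^{-\Lambda(v)/(2k)}.
\]
Since $C$ is arbitrary, the moment bounds follow.

Now let $m\le L^2$ and put $T^*=\min_i\max_jX_{ij}$. We have $|T-\min_i\max_j\epsilon_{ij}|\le1/N$. By \eqref{couple} for a single player and a union bound, $\max_{i,j}|\epsilon_{ij}-X_{ij}|\le2\sqrt{L/N}$ with probability tending to one. By \eqref{tails}, $T\ge N^{-2/m}$ with probability tending to one. On these events,
\[
m\,|T^*/T-1|=O\big(L^{5/2}N^{2/m-1/2}\big)\to0 .
\]
So we may replace $W$ by $N(T^*)^m$.

Fix $x>0$ and $v\in\mathbb R$. In $[0,1]^m$, consider the cube $\mathcal C=[0,(x/N)^{1/m}]^m$ and the set $\mathcal D=\{u:\sum_ju_j\le qe^{v/d}\}$. Their volumes satisfy $N|\mathcal C|=x$, $N|\mathcal D|\to e^v$, and
\[
N|\mathcal C\cap\mathcal D|=x\,F_m\big(mb\,e^{v/d}x^{-1/m}\big)=O\big(F_m(mb)\big)\to0 .
\]
Here we used Lemma~\ref{lem:saddle} at $b$, together with $m\kappa(b)\le d\le m$. The numbers of the independent points $(X_{ij})_j$ that fall in $\mathcal C$ and in $\mathcal D$ thus converge to independent Poisson variables. This is the joint limit.
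\end{proof}

\begin{theorem}\label{thm:ground}
Let $N\to\infty$, with $m=m(N)\ge2$ arbitrary. With $a$ as in \eqref{qab} and $d=m\kappa(a)$,
\[
\frac{\overline{H_0}}{m}=a\,\Gamma\!\left(1+\frac1d\right)\left(1+o\!\left(\frac1d\right)\right).
\]
\end{theorem}

\begin{proof}
By passing to subsequences, we may assume that $m$ is constant or diverges. In the first case $q=(m!/N)^{1/m}$ for $N\ge m!$, and $d\to m$. The claim is then part of Theorem~\ref{thm:fixed}.

In the second case $d\to\infty$. Since $v\le d(e^{v/d}-1)\le e^v-1$ for $d\ge1$, Lemma~\ref{lem:order} gives
\[
\E\,d\big(e^{V_1/d}-1\big)\to\E\log\mathcal E=\Gamma'(1).
\]
So $\E S_{(1)}=q\,\Gamma(1+1/d)+o(q/d)$. By \eqref{couple} and Lemma~\ref{lem:param}, $|\overline{H_0}-\E S_{(1)}|\le\delta=o(q/d)$.
\end{proof}

The number $d$ acts as an effective number of players. If $m\to\infty$ and $L/m\to\alpha$, the true energy exceeds the second formula in \eqref{old} by the factor $eb_\alpha+o(1)$. That formula is therefore asymptotically correct exactly when $m=o(\log N)$.

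We can now measure the cost of negotiating by the ratio $\rho_{m,N}=\overline{H_f}/\overline{H_0}$.

\begin{corollary}\label{cor:ratio}
If $m,N\to\infty$ and $(\log N)/m\to\alpha\in[0,\infty]$, then $\rho_{m,N}\to1/(2b_\alpha)$. This limit increases strictly with $\alpha$, from $1$ to $e/2$. Moreover, as $N\to\infty$,
\[
\max_{m\ge2}\rho_{m,N}=\frac e2\left(1-(1+o(1))\,\frac{\log\log N\,\log\log\log N}{2\log N}\right),
\]
and every maximizing $m$ satisfies $m\sim\log N/\log\log\log N$.
\end{corollary}

\begin{proof}
Theorems~\ref{thm:neg} and~\ref{thm:ground} give $\rho_{m,N}=(1+O(1/d))/(2b)$. The first statement follows from \eqref{alpha}.

Put $\Delta=\log(e/(2\rho_{m,N}))$, and suppose that $m\to\infty$ and $L/m\to\infty$. Then $a\to0$, so $d\sim m$ and $\lambda(a)\sigma(a)\to1$. By \eqref{B}, $1+\log B(a)\sim e^{-\lambda(a)}$. Using \eqref{logb}, we find
\begin{equation}\label{Delta}
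\Delta\sim e^{-\lambda(a)}+\frac{\log m}{2m},\qquad\lambda(a)=\frac{\kappa(a)N^{1/m}}{b}\sim eN^{1/m}.
\end{equation}
Let $m_0=L/\log\log L$ and $\Delta_0=(\log L)/(2m_0)$. For $m=\lfloor m_0\rfloor$ we have $N^{1/m}\ge\log L$. So eventually $e^{-\lambda(a)}\le L^{-2}$, and $\Delta\sim\Delta_0$.

For fixed $N$, the law of large numbers gives $\rho_{m,N}\to1$ as $m\to\infty$. Since $\rho_{m,N}\ge1$, a maximizer $m^*$ exists, and it has $\Delta\le(1+o(1))\Delta_0$. For fixed $m$ we have $\rho_{m,N}\to(m+1)/(2(m!)^{1/m})$. This is less than $e/2$, because $(m+1)^m/m!=\prod_{l\le m}(1+1/l)^l<e^m$. Together with the first statement, this forces $m^*\to\infty$ and $L/m^*\to\infty$. Hence \eqref{Delta} applies to $m^*$.

The term $(\log m)/(2m)$ in \eqref{Delta} now gives $m^*\ge(1-o(1))m_0$. If $m^*\ge(1+\eta)m_0$ along a subsequence, for some $\eta>0$, then $N^{1/m^*}\le(\log L)^{1/(1+\eta)}$. This would give $e^{-\lambda(a)}=L^{-o(1)}\gg\Delta_0$, a contradiction. So $m^*\sim m_0$, and $\Delta\sim\Delta_0$ at the maximizer.
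\end{proof}

The limiting ratio is quoted as $e$ in \cite{BFZ}, but the formulas \eqref{old} themselves give $e/2$. Corollary~\ref{cor:ratio} shows in addition that, for a given large $N$, the ratio is not monotone in $m$. It rises to almost $e/2$ and then returns to $1$, since in a very large group all the alternatives have nearly the same energy per player.

\subsection{Overlap of the Two Solutions}

We come to the main result. It gives the probability that the agreement is among the $k$ best alternatives, and the case $k=1$ is \eqref{intro}. We write $\lambda_*,\sigma_*,\kappa_*$ for the values of $\lambda,\sigma,\kappa$ at $1/e$.

\begin{theorem}\label{thm:main}
Let $m\to\infty$ and $N\to\infty$, with no relation between them. Define $a$ and $b$ by \eqref{qab}, and put $\theta=\kappa(b)/\kappa(a)$. For every fixed $k\ge1$,
\[
P(K<k)\sim\Gamma\big(2-\kappa(b)\big)\,\frac{\Gamma(k+\theta)}{\Gamma(k)}\,F_m(mb).
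\]
\end{theorem}

\begin{proof}
Write $\kappa_b=\kappa(b)$. Since $b>a$ and $b\ge1/e$, we have $0<\theta<1$ and $0<\kappa_b\le\kappa_*<1$.

\medskip\noindent\emph{Step 1: averaging over the ranks of the agreement.}
Let $G$ be the $k$-th smallest of the $H_i$ with $i\ne f$. Then $\{K<k\}=\{H_f\le G\}$. Let $M$ be the $k$-th smallest of the $S_i$ with $i\ne f$. Let $G'$ be the $k$-th smallest energy of $\Pi'$, regarded as a model with $N-1$ alternatives.

We apply \eqref{couple}, with $u=\delta$, to the full model and to each of the $N$ models obtained by deleting one given alternative. This involves $N^2$ energies. Each differs from the corresponding $S_i$ by more than $\delta$ with probability $O(N^{-7})$. So, outside an event of probability $O(N^{-5})$,
\begin{equation}\label{good}
|H_f-S_f|\le\delta,\qquad|G-M|\le\delta,\qquad|G'-M|\le\delta .
\end{equation}

Take independent uniform variables $U_1,\dots,U_m$, independent of $X=(X_{ij})$. With $\tau=(t-1)m+j$, set
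\[
\widetilde H=\frac1N\Big(t-\tfrac12+\sum_{l\ne j}\big(\lceil t_l(\tau)U_l\rceil-\tfrac12\big)\Big),\qquad Z=1+\sum_{l\ne j}U_l .
\]
Since $G'$ is a function of $\Pi'$, Lemma~\ref{lem:cond} shows that $(\widetilde H,G')$ has the same law as $(H_f,G')$. The variable $Z$ is independent of $X$ and has distribution function $\Psi$.

Given $X$, the variable $N(\widetilde H-TZ)$ is a constant plus $m-1$ independent terms. These lie in $[-\frac32,\frac32]$, because $|t_l(\tau)-NT|\le1$. By \eqref{condmean}, its conditional mean is $-j/(2m)$. Hoeffding's inequality then gives
\begin{equation}\label{round}
P\big(|\widetilde H-TZ|>\delta\big)\le2e^{-2NL/9}=O(N^{-5}).
\end{equation}

For a fixed real number $c$, define
\[
Q(c)=P(TZ\le M+c\delta)=\E\,\Psi\!\left(\frac{M+c\delta}{T}\right).
\]
In $P(H_f\le G+c\delta)$ we replace $G$ by $G'$ using \eqref{good}, and then $H_f$ by $\widetilde H$ using the equality in law. Finally we replace $\widetilde H$ by $TZ$ and $G'$ by $M$, using \eqref{round} and \eqref{good}. We obtain
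\begin{equation}\label{sandwich}
Q(c-4)-O(N^{-5})\le P(H_f\le G+c\delta)\le Q(c+4)+O(N^{-5}).
\end{equation}

\medskip\noindent\emph{Step 2: uniform integrability.}
Write $M=qe^{V/d}$, so that $V_k\le V\le V_{k+1}$. Write also $M+c\delta=qe^{V'/d}$, with $V'=-\infty$ if $M+c\delta\le0$. By Lemma~\ref{lem:param}, $e^{V'/d}=e^{V/d}+o(1/d)$, where the error is deterministic. Since $V$ is tight, $V'-V\to0$ in probability. Also, eventually $V'\le1+(V_{k+1})_+$.

Using $T=(W/N)^{1/m}$, we have
\[
\frac{(M+c\delta)_+}{T}=mb\,e^{Y/(m\kappa_b)},\qquad Y=\theta V'-\kappa_b\log W .
\]
Let $h$ be the second function in \eqref{hdef}, at $x=b$, with $h(-\infty)=0$. Then
\begin{equation}\label{Q}
Q(c)=(1-\kappa_b)\,F_m(mb)\;\E\,h(Y).
\end{equation}
Choose $\eta\in(0,1)$ with $(1+\eta)^3\kappa_*<1$. By \eqref{hbound}, there is a constant $C$ such that eventually
\[
h(Y)^{1+\eta}\le C\,e^{(1+\eta)^2(V_{k+1})_+}\,\max\{1,1/W\}^{(1+\eta)^2\kappa_*}.
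\]
The last factor has a bounded moment of order $1+\eta$, because $P(W\le x)\le x$. The exponential factor has bounded moments of every fixed order, by Lemma~\ref{lem:order}. H\"older's inequality shows that $\E\,h(Y)^{1+\eta}$ is bounded. Hence $h(Y)$ is uniformly integrable. In particular, $Q(c)=O(F_m(mb))\to0$.

\medskip\noindent\emph{Step 3: the limit.}
If $M\ne S_{(k)}$, then $S_f\le M$, and \eqref{good} gives $H_f\le G+2\delta$. By \eqref{sandwich},
\[
P(V\ne V_k)\le Q(6)+O(N^{-5})\to0 .
\]
So $Y-(\theta V_k-\kappa_b\log W)\to0$ in probability.

It suffices to consider subsequences along which $\theta\to\theta_0$ and $\kappa_b\to\kappa_0$, and along which either $m\le L^2$ always or $m>L^2$ always. In the first case, Lemmas~\ref{lem:saddle} and~\ref{lem:order} give
\[
h(Y)\Rightarrow\mathcal G_k^{\theta_0}\,\mathcal E^{-\kappa_0}.
\]
In the second case $\kappa_b\le\kappa(a)\to0$, by Lemma~\ref{lem:param}. Since $\log W$ is tight, $\kappa_b\log W\to0$ in probability. The same limit then holds, with $\kappa_0=0$, and only the marginal law of $V_k$ is needed.

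In both cases, uniform integrability gives
\[
\E\,h(Y)\to\frac{\Gamma(k+\theta_0)}{\Gamma(k)}\,\Gamma(1-\kappa_0),
\]
whatever the value of $c$. We insert this in \eqref{Q} and use \eqref{sandwich} with $c=0$. The error $O(N^{-5})$ is negligible, since $F_m(mb)\ge F_m(ma)=1/N$. Finally, $(1-\kappa_b)\Gamma(1-\kappa_b)=\Gamma(2-\kappa_b)$.
\end{proof}

Each factor has a simple meaning. The term $F_m(mb)$ is the probability that a uniform point of the cube of side $N^{-1/m}$ has total energy below $q$. The first Gamma factor accounts for the last proposer and for the fluctuations of the duration. The second accounts for the fluctuations of the lowest energy levels.

The formula takes a more explicit form in each regime.

\begin{corollary}\label{cor:regimes}
\begin{enumerate}
\item[(i)] As $m\to\infty$, the limits \eqref{pm} satisfy
\[
p_m\sim\frac{\Gamma(2-\kappa_*)\Gamma(1+\kappa_*)}{\lambda_*\sigma_*}\,(2\pi m)^{-(1-\kappa_*)/2}\,e^{-mI(1/e)}.
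\]
\item[(ii)] If $m,N\to\infty$ and $(\log N)/m\to\alpha\in(0,\infty]$, then $m^{-1}\log p_{m,N}\to-I(b_\alpha)$, and $0<I(b_\alpha)<\alpha$.
\item[(iii)] If $N\to\infty$ and $(\log N)/m\to0$, then
\[
\log(Np_{m,N})=(1+o(1))\sqrt{\frac{6(\log N)^3}{m}}+o(1).
\]
\end{enumerate}
Consequently, as $N\to\infty$, we have $Np_{m,N}\to1$ if and only if $m/(\log N)^3\to\infty$.
\end{corollary}

\begin{proof}
(i) For each $m$, choose $N\ge m!$ so large that $p_{m,N}/p_m\to1$. Then $a\le1/m$, and by Stirling's formula
\[
mb=(m!)^{1/m}=\frac me+\frac{\log(2\pi m)}{2e}+o(1).
\]
So $\kappa(a)\to1$ and $\kappa(b)\to\kappa_*$. We apply Theorem~\ref{thm:main}, and then \eqref{saddle} at $x=1/e$.

(ii) The limit follows from Theorem~\ref{thm:main}, \eqref{saddle} and \eqref{alpha}. The inequalities hold because $a_\alpha<b_\alpha<1/2$.

(iii) Here $a\to1/2$, and $\lambda(a)\sigma(a)\sqrt m\asymp\sqrt{mI(a)}\to\infty$. So \eqref{logb} gives $mI(a)\sim L$. By \eqref{half},
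\[
\tfrac12-a\sim\sqrt{\frac{L}{6m}},\qquad b-a=a\big(e^{L/m}-1\big)\sim\frac{L}{2m}=o\big(\tfrac12-a\big).
\]
Hence $\lambda(x)\sim\sqrt{24L/m}$ uniformly for $x\in[a,b]$. It follows that $\theta\to1$ and $\kappa(b)\to0$, so the Gamma factors in \eqref{intro} tend to $1$. By \eqref{saddle} at $a$ and at $b$,
\[
Np_{m,N}\sim\frac{F_m(mb)}{F_m(ma)}\sim\exp\left\{m\int_a^b\lambda(x)\,dx\right\}.
\]
The exponent is asymptotic to $\frac L2\sqrt{24L/m}=\sqrt{6L^3/m}$.

For the last statement we pass to subsequences. If $m$ is constant, or if we are in case (ii), then $Np_{m,N}\to\infty$. Otherwise (iii) applies.
\end{proof}

Numerically, $\kappa_*\approx0.609$ and $e^{-I(1/e)}\approx0.898$. So, in a large group with abundant alternatives, each additional player lowers the overlap by about ten per cent.

Only the case of fixed $N\ge2$ and $m\to\infty$ remains, and there $p_{m,N}\to1/N$. To prove this, let $n=\lfloor m^{1/3}\rfloor$. With probability tending to one, every alternative is ranked last by one of the last $n$ players. On this event, their $n$ lists determine $f$. By the central limit theorem, with probability tending to one, the energies summed over the first $m-n$ players differ pairwise by more than $n$. On this event, the first $m-n$ lists determine a unique ground state. The two groups of lists are independent, and both events are symmetric in the alternatives. Given both events, the two solutions are therefore independent and uniform.

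\section{Conclusion}

For independent uniform lists and many alternatives, we have found the energies and the overlap of the negotiation model of \cite{BFZ} with any number of players. Two scales appear. When $m$ is of order $\log N$, the ratio between the two energies falls from $e/2$ to $1$. When $m$ is of order $(\log N)^3$, the negotiation loses its advantage over a blind guess in finding the ground state. Between these scales, it finds the ground state with probability $N^{-1+o(1)}$, but still much more often than by chance.

These results are asymptotic, and we have not estimated the speed of convergence. They also assume that the players propose sincerely and have independent tastes. It would be interesting to know whether the two scales survive when the lists are correlated or the proposals are strategic.

\end{document}
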